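# WHEN MUST YOU NORMALIZE YOUR NORMALIZED LAYERS?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

On a scale-invariant layer, weight normalization and weight decay are often viewed as two ways of setting the same angular step size. We determine when one can replace the other in the worst case. We consider steepest descent in a given norm, with arbitrary schedules for the learning rate, weight decay and momentum, on smooth objectives that are star-convex on the sphere. Normalization is dispensable **if and only if the norm is Euclidean or there is only one scale-invariant layer**. For one layer, we find a monotonicity law for momentum that holds in every norm. It lets Muon with weight decay match the rate of its normalized counterpart up to logarithms. For two layers and any non-Euclidean norm, every schedule has constant worst-case error at every horizon, even under arbitrarily small unbiased noise. For Muon and Lion this holds even when the initialization is known exactly.

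## 1 INTRODUCTION

Anonymous (2027) showed that scale-invariant weights can be normalized without losing convergence rates, in Euclidean and non-Euclidean geometries. That result does not say whether anything is lost by *not* normalizing. The empirical evidence is mixed. Wen et al. (2026) report substantial gains from replacing weight decay by normalization, while Xiao et al. (2026) reproduce much of the difference by adjusting the learning rate. This leads to the converse question:

*When can a schedule for the learning rate, weight decay and momentum do the job of weight normalization?*

The difficulty is that a schedule prescribes the length of a step, while the objective only sees that length relative to the weight norm. For Euclidean gradient steps the norm never decreases, so relative steps cannot blow up. Muon and Lion have no such property.

We answer the question for every norm in dimension at least three and every number of layers. The table gives the number of steps that guarantees error $\epsilon$, for smoothness $L$ and comparator norm $R$.

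| | Euclidean norm | Other norm, one layer | Other norm, several layers |
|---|---|---|---|
| Weight normalization | $\tilde O(LR^2/\epsilon)$ | $\tilde O(LR^2/\epsilon)$ | $\tilde O(LR^2/\epsilon)$ |
| Best schedule | $\tilde O(LR^2/\epsilon)$ | $\tilde O(LR^2/\epsilon)$ | $\infty$ |

**Contributions** The last two entries of the bottom row are our main results.

- We show that heavy-ball momentum resists collapse of the weight norm in every geometry (Lemma 5.1). For one layer this gives the rate in the table, with constants independent of the norm and the dimension (Theorem 5.3). It also gives a polynomial rate without any convexity (Theorem 5.4).
- We show that with two layers no schedule has a convergence guarantee in any non-Euclidean norm (Theorem 6.2). The schedule may depend on the horizon, differ between layers, and use momentum with unlimited memory. The obstruction comes from a classical characterization of inner product spaces.

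## 2 RELATED WORK

**Automatic rate tuning** Arora et al. (2019) used growth of the Euclidean norm to prove that gradient descent converges on scale-invariant parameters at any learning rate. Li et al. (2022) added weight decay and obtained bounds that depend logarithmically on the initial scale. These are the closest predecessors of Section 5, and both rely on the Pythagorean identity. We also use the observation of Li & Arora (2020) that weight decay can be absorbed into the learning rate.

**Weight decay and normalization** Equilibrium analyses predict the weight norm from a model of the gradient noise (Kosson et al., 2024; Wen et al., 2026). Graldi et al. (2026) use such models to compute schedules with a desired angular profile. Xiao et al. (2026) point out that modern updates have a radial component, and they match angular steps by reading the current weights. Our lower bound shows that fixed schedules cannot replace this feedback in the worst case.

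**Non-Euclidean methods** Standard guarantees for these methods assume smoothness on the whole space or on a norm ball (Pethick et al., 2025; Kovalev, 2025). This fails at the origin for every nonconstant scale-invariant objective. Known counterexamples exploit nonsmoothness or skewed noise comparable to the gradient (Karimireddy et al., 2019; Parshakova et al., 2026). We also use skewed noise, but it is arbitrarily small and harmless to the normalized method.

**Momentum and symmetry** The effect of momentum on the Euclidean weight norm was studied by Heo et al. (2021) and, through Noether's theorem, by Tanaka & Kunin (2021). The energy $f+\|m\|_*$ used below is of the type introduced by Maddison et al. (2018) and applied to Lion by Chen et al. (2024). To our knowledge, the resulting control of the weight norm in arbitrary geometry is new.

## 3 PRELIMINARIES

The parameters $x=(x_1,\dots,x_G)$ consist of $G$ layers. Each lies in a real normed space $\mathcal X$ with $3\le\dim\mathcal X<\infty$. The norm is *Euclidean* if it comes from an inner product. We write
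$$\|x\|=\max_i\|x_i\|,\qquad \|g\|_*=\sum_i\|g_i\|_*,\qquad \bar x=\mathsf N(x)=(x_i/\|x_i\|)_i .$$
Let $f^\star=\min f$ and $\Delta_k=f(x^k)-f^\star$.

**Assumption 3.1** (Scale invariance and smoothness). *The objective is differentiable where all layers are nonzero, and $f\circ\mathsf N=f$. Moreover, $\|\nabla f(x)-\nabla f(y)\|_*\le L\|x-y\|$ whenever all layers of $x$ and $y$ have norm at least $1/2$.*

Differentiating the invariance gives $\nabla_if(x)=\nabla_if(\bar x)/\|x_i\|$ and $\langle\nabla_if(x),x_i\rangle=0$.

**Assumption 3.2** (Star-convexity on the sphere). *There are $R\ge1$ and $x^\star$ with $\|x^\star\|\le R$ such that*
$$f(\bar x)-f^\star\le\langle\nabla f(\bar x),\bar x-x^\star\rangle\qquad\text{whenever } f(\bar x)-f^\star\le2\Delta_0 .$$

Anonymous (2027) imposes this inequality along the iterates. We impose it on a sublevel set, so that different methods face the same problems. Some restriction is needed, since the gradient vanishes at a maximizer.

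**Assumption 3.3** (Gradient oracle). *The feedback $g^k$ satisfies $\langle g_i^k,x_i^k\rangle=0$ for all $i$, and $\sum_i\|x_i^k\|\,\|g_i^k-\nabla_if(x^k)\|_*\le\sigma$.*

Minibatch gradients of scale-invariant losses have this orthogonality. Our upper bounds hold for every such sequence, and our lower bound uses an unbiased one.

**Algorithmic primitives** Fix a selection $\mathrm{lmo}(m)\in\arg\min_{\|s\|\le1}\langle m,s\rangle$ with $\mathrm{lmo}(0)=0$, applied layerwise. A *schedule* updates each layer by
$$m_i^k=\sum_{j\le k}w_{kj}\,g_i^j,\qquad x_i^{k+1}=(1-\lambda_k)x_i^k+\eta_k\,\mathrm{lmo}(m_i^k).\tag{1}$$
The real coefficients are fixed in advance and may differ between layers. They are subject only to $\eta_k\ge0$, $\lambda_k<1$ and $w_{kk}>0$. A run ends if a layer becomes zero. This template covers Muon with exact orthogonalization (Jordan et al., 2024), Lion and Scion, with heavy-ball, Nesterov or time-varying momentum.

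We call normalization *dispensable* if, for all $L,R,\Gamma,\epsilon$, there are a schedule, a horizon $n$ and a tolerance $\sigma>0$ that guarantee $\min_{k\le n}\Delta_k\le\epsilon$. The guarantee must hold whenever Assumptions 3.1–3.3 hold and $1\le\|x_i^0\|\le\Gamma$.

**Theorem 3.1** (Characterization). *Normalization is dispensable if and only if the norm is Euclidean or $G=1$. In both cases $n=\tilde O(LR^2/\epsilon)$ suffices for fixed $\Gamma$.*

This follows from Proposition 4.1 and Theorems 5.3 and 6.2.

**Limitations** The lower bound is a worst-case statement, with history-dependent noise and constants that depend on the normed space. It uses the insensitivity of (1) to the size of the gradients. It therefore does not cover a stabilizing constant in a denominator, a nonzero initial momentum, or steps whose length shrinks with the gradient. Our upper bounds concern the best iterate and are not accelerated.

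## 4 WARMUP: EUCLIDEAN STEEPEST DESCENT

Steepest descent converges whenever the weight norms stay in a fixed interval. Normalization enforces this, and in Euclidean geometry it is automatic.

**Proposition 4.1.** *Suppose Assumptions 3.1–3.3 hold, $1\le\|x_i^0\|\le\Gamma$ and $0<\epsilon\le L$. Consider either*

*(a) $x^{k+1}=\mathsf N(x^k+\eta\,\mathrm{lmo}(g^k))$ in any norm, started at $\bar x^0$, with $A=1$; or*

*(b) $x^{k+1}=x^k+\eta\,\mathrm{lmo}(g^k)$ in a Euclidean norm, with $A=\Gamma+1$.*

*If $\eta=\epsilon/(2ALR)$ and $\sigma\le\epsilon/(8AR)$, then $\Delta_k\le\epsilon$ for some $k\le\lceil 4A^2LR^2\epsilon^{-1}\log(2L/\epsilon)\rceil$.*

Part (a) is a constant-step version of Anonymous (2027, Theorem 4.2). Part (b) uses the argument of Arora et al. (2019), which breaks outside Euclidean geometry.

**Example 4.1** (Inward steps). In $\ell_\infty^3$, the gradient $(-2,1,1)$ is orthogonal to $x=(1,1,1)$ and produces the step $(1,-1,-1)$. The steps produced by its three permutations sum to $-x$. Sign descent can therefore shrink the weights at first order while hardly changing their direction. Muon does the same on diagonal matrices.

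## 5 MOMENTUM AS A SUBSTITUTE FOR NORMALIZATION

In this section $G=1$. The path in Proposition 4.1 has relative length of order $R\log(L/\epsilon)$. Over that length the triangle inequality allows the norm to shrink by a factor $(\epsilon/L)^{O(R)}$, so a direct argument only gives a bound exponential in $R$. We remove this loss by giving momentum and weight decay the same time scale.

### 5.1 METHOD

Let $\beta=1-\lambda$ and $m^{-1}=0$, and consider
$$m^k=\beta m^{k-1}+\lambda g^k,\qquad x^{k+1}=\beta x^k+\lambda\,\mathrm{lmo}(m^k).\tag{2}$$
In the spectral norm this is heavy-ball Muon with decoupled weight decay. The same coupling of time scales appears in the schedule of NorSODA (Anonymous, 2027, Theorem 5.4).

We assume $\|x^0\|\ge1$. After rescaling the weights, this covers any learning rate $\eta\le\lambda\|x^0\|$ in front of the lmo.

### 5.2 A MONOTONICITY LAW

Define
$$r_k=\|x^k\|,\qquad K_k=\|m^k\|_*,\qquad q_k=-\langle m^k,x^k\rangle .$$

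**Lemma 5.1** (Monotonicity in every norm). *If $\langle g^k,x^k\rangle=0$ for all $k$, then the iterates of (2) never vanish, and*
$$q_{k+1}=\beta(\beta q_k+\lambda K_k),\tag{3}$$
$$0\le q_k\le r_k\min\{K_{k-1},K_k\},\tag{4}$$
$$r_{k+1}q_{k+1}\ge\beta^3\,r_kq_k.\tag{5}$$

> **Insight 5.1.** Outside Euclidean geometry, the quantity that is monotone up to the prescribed decay is $r_kq_k$. A small weight norm forces $q_k$ to grow exponentially. This cannot last long, so the decay has little time to reduce $r_kq_k$.

This bounds the discretization error by the energy that momentum dissipates. Define
$$E_k=\Delta_k+K_{k-1},\qquad B=\log(1/\lambda),\qquad q_*=10^5L\lambda B .$$
Let $k_0$ be the last $k$ with $\beta^k(r_0+1)\ge3/2$, so that $k_0\le\lambda^{-1}\log(2r_0)$. Let $\tau$ be the first $k\ge k_0$ with $q_k<q_*$.

**Lemma 5.2** (Descent without normalization). *Suppose Assumptions 3.1 and 3.3 hold with $\sigma\le L\lambda$, and $\lambda$ is below an absolute constant. Then $E_k\le\Delta_0+12L\lambda$ for $k\le\tau$. For $k_0\le k<\tau$,*
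$$r_kq_k\ge90L\lambda\qquad\text{and}\qquad E_{k+1}\le E_k-\tfrac\lambda2K_k .\tag{6}$$

### 5.3 CONVERGENCE

Under star-convexity, $q_k$ cannot become small before the target accuracy is reached.

**Theorem 5.3** (The normalized rate). *Let $G=1$ and $0<\epsilon\le L$. Choose $\lambda=c\,\epsilon/(LR\log(2LR/\epsilon))$ for a small absolute constant $c$. If Assumptions 3.1–3.3 hold with $\sigma\le L\lambda$, then (2) attains $\Delta_k\le\epsilon$ within*
$$O\!\left(\frac{LR^2}{\epsilon}\log^2\frac{2LR\|x^0\|}{\epsilon}\right)$$
*steps. The implied constant is absolute.*

Without convexity, a small $q_k$ certifies a recent small gradient.

**Theorem 5.4** (Nonconvex rate). *Let $G=1$ and $\lambda=n^{-1/2}$, with $n$ above an absolute constant. If Assumptions 3.1 and 3.3 hold with $\sigma\le L\lambda$, then some iterate of (2) with $k\le n+\sqrt n\log(2\|x^0\|)$ satisfies*
$$\|\nabla f(\bar x^k)\|_*=O\big(Ln^{-1/4}\log n\big).$$

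## 6 WHEN NORMALIZATION IS NECESSARY

Lemma 5.1 holds for each layer separately, but it only protects a layer whose $q_k$ is not too small. With several layers, one layer can be stationary while another is still learning. We show that no schedule handles this situation.

### 6.1 GEOMETRY

We use the following theorem of James (1947), which builds on work of Blaschke and Kakutani.

*A real normed space of dimension at least three is an inner product space if, for every $u\ne0$, there is a hyperplane $\mathcal H$ through the origin with $\|v+tu\|\ge\|v\|$ for all $v\in\mathcal H$ and $t\in\mathbb R$.*

It implies that Example 4.1 has an analogue in every non-Euclidean norm. Fix an auxiliary inner product "$\cdot$" whose norm satisfies $\|v\|\le|v|\le\Lambda\|v\|$. For a unit covector $h$, call $s$ *$\kappa$-steepest* if $\|s\|\le1$ and $\langle h,s\rangle\le-1+\kappa$.

**Lemma 6.1** (Steering). *If the norm is not Euclidean, there are a unit vector $u$, $b\in(0,1]$ and $\kappa\in(0,\frac12]$ with the following property. Whenever $\|x-u\|\le\kappa$ and $e\in\mathcal X$, there is a unit covector $h$ with $\langle h,x\rangle=0$ whose $\kappa$-steepest steps all satisfy*
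$$e\cdot(s+bu)\le-\kappa|e| .$$

Gradients orthogonal to the weights can thus correct any deviation $e$ from a path that heads for the origin at speed $b$.

### 6.2 LOWER BOUND

**Theorem 6.2** (No schedule suffices). *For every non-Euclidean norm there are constants $c,\Gamma>0$ such that the following holds. Fix $L,\sigma>0$, $\pi\in(0,1)$, a horizon $n$ and a schedule (1). There is a problem satisfying Assumptions 3.1–3.3, with $R=1$, initial norms in $\{1,\Gamma\}$ and an unbiased oracle, on which with probability at least $1-\pi$,*
$$\min_{k\le n}\Delta_k\ge cL\quad\text{if }G\ge2,\qquad\qquad \Delta_n\ge cL\quad\text{if }G=1 .$$

The second statement shows that no schedule can turn Theorem 5.3 into a last-iterate guarantee.

The hard objective is separable. One layer starts in a flat basin, and small noise shrinks it until a scheduled step carries it over the wall of the basin. This happens before the other layer has traveled far enough. By Proposition 4.1(a), the normalized method solves the same problem to accuracy $O(\sigma)$.

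For the norms used in practice, no uncertainty about the initialization is needed.

**Corollary 6.3** (Muon and Lion). *Let $d\ge20$. For the spectral norm on $\mathbb R^{d\times d}$ with the matrix sign update, Theorem 6.2 holds with every layer initialized at the identity. For $\ell_\infty^d$ with the sign update, it holds with every layer initialized at $(1,\dots,1)$.*

## 7 CONCLUSION

A schedule can replace weight normalization when Euclidean geometry keeps each norm from shrinking, or when momentum does so for a single layer. With several non-Euclidean layers, no choice of learning rate, weight decay and momentum has a worst-case guarantee.

Two questions remain. Can the exponent in Theorem 5.4 be improved to $1/2$? And does persistent noise in every layer keep each $q_k$ large enough to restore convergence for deep networks? The quantity $q_k$ costs one inner product per layer, so its relation to loss spikes can also be tested directly.

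## REFERENCES

Anonymous. Normalize your normalized layers. Under review at ICLR, 2027.

S. Arora, Z. Li, and K. Lyu. Theoretical analysis of auto rate-tuning by batch normalization. *ICLR*, 2019.

L. Chen, B. Liu, K. Liang, and Q. Liu. Lion secretly solves constrained optimization: As Lyapunov predicts. *ICLR*, 2024.

J. Graldi, A. Orvieto, and A. Koloskova. From learning rates to rotational schedules: Finite-horizon theory on the sphere. arXiv:2611.29579, 2026.

B. Heo et al. AdamP: Slowing down the slowdown for momentum optimizers on scale-invariant weights. *ICLR*, 2021.

R. C. James. Inner products in normed linear spaces. *Bull. Amer. Math. Soc.*, 53, 1947.

K. Jordan et al. Muon: An optimizer for hidden layers in neural networks, 2024.

S. P. Karimireddy, Q. Rebjock, S. Stich, and M. Jaggi. Error feedback fixes SignSGD and other gradient compression schemes. *ICML*, 2019.

A. Kosson, B. Messmer, and M. Jaggi. Rotational equilibrium: How weight decay balances learning across neural networks. *ICML*, 2024.

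D. Kovalev. Understanding gradient orthogonalization for deep learning via non-Euclidean trust-region optimization. arXiv:2503.12645, 2025.

Z. Li and S. Arora. An exponential learning rate schedule for deep learning. *ICLR*, 2020.

Z. Li, S. Bhojanapalli, M. Zaheer, S. Reddi, and S. Kumar. Robust training of neural networks using scale invariant architectures. *ICML*, 2022.

C. Maddison, D. Paulin, Y. W. Teh, B. O'Donoghue, and A. Doucet. Hamiltonian descent methods. arXiv:1809.05042, 2018.

T. Parshakova, A. Khaled, M. Crawshaw, G. Garrigos, and R. M. Gower. Muon does not converge on convex Lipschitz functions. arXiv:2605.08980, 2026.

T. Pethick et al. Training deep learning models with norm-constrained LMOs. *ICML*, 2025.

H. Tanaka and D. Kunin. Noether's learning dynamics: Role of symmetry breaking in neural networks. *NeurIPS*, 2021.

K. Wen, X. Dang, K. Lyu, T. Ma, and P. Liang. Fantastic pretraining optimizers and where to find them II: Hyperball optimization. arXiv:2606.16899, 2026.

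Y. Xiao et al. Hyperball may not be a free lunch. arXiv:2607.22444, 2026.

## A STEEPEST DESCENT

We first record two consequences of Assumption 3.1.

Comparing the gradients at $\bar x$ and $\bar x/2$ gives $\|\nabla f(\bar x)\|_*\le L/2$. The unit circle of a normed plane has length at most $8$, so any two unit vectors are joined on the sphere by a path of length at most $4$. Hence $\Delta_0\le2L$.

Rescaling each layer to unit norm gives
$$f(x+v)\le f(x)+\langle\nabla f(x),v\rangle+\tfrac L2\vartheta^2\qquad\text{if }\ \vartheta:=\max_i\frac{\|v_i\|}{\|x_i\|}\le\tfrac12 .\tag{7}$$

*Proof of Proposition 4.1.* Let $n$ be the stated horizon. We have $1\le\|x_i^k\|\le A$ for $k<n$. This is immediate in case (a). In case (b), each step is orthogonal to the weights, so
$$1\le\|x_i^k\|^2\le\Gamma^2+k\eta^2,\qquad (n-1)\eta^2\le\tfrac\epsilon L\log\tfrac{2L}\epsilon\le1 .$$
By (7) and Assumption 3.3,
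$$\Delta_{k+1}\le\Delta_k-\tfrac\eta A\|\nabla f(\bar x^k)\|_*+2\eta\sigma+\tfrac L2\eta^2 .$$
While $\epsilon<\Delta_k\le\Delta_0$, Assumption 3.2 and orthogonality give $\|\nabla f(\bar x^k)\|_*\ge\Delta_k/R$. The last two terms total at most $\eta\epsilon/(2AR)$. Thus $\Delta_{k+1}\le(1-\frac{\eta}{2AR})\Delta_k$, and the claim follows from $\Delta_0\le2L$. □

## B MOMENTUM

Throughout, $s^k=\mathrm{lmo}(m^k)$ and $C$ denotes absolute constants.

### B.1 Monotonicity and descent

*Proof of Lemma 5.1.* Put
$$p=-\langle m^k,x^{k+1}\rangle=\beta q_k+\lambda K_k .$$
Orthogonality gives $q_0=0$ and $q_{k+1}=\beta p$, which is (3). Inductively $q_k\ge0$. If $m^k\ne0$ then $p>0$, and otherwise $x^{k+1}=\beta x^k$. In both cases $x^{k+1}\neq0$.

The bounds $q_k\le K_kr_k$ and $q_{k+1}\le p\le K_kr_{k+1}$ give (4). Finally, $\beta r_k\le r_{k+1}+\lambda$, so
$$\beta^2r_kq_k\le(r_{k+1}+\lambda)\beta q_k=r_{k+1}p-\lambda(K_kr_{k+1}-\beta q_k)\le r_{k+1}p .$$
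The last step uses $K_kr_{k+1}\ge p\ge\beta q_k$. Multiplying by $\beta$ gives (5). □

*Proof of Lemma 5.2.* **Energy inequality.** We have $f(x^{k+1})=f(x^k+\frac\lambda\beta s^k)$ and
$$\lambda\langle g^k,s^k\rangle=\langle m^k-\beta m^{k-1},s^k\rangle\le-K_k+\beta K_{k-1}.$$
Whenever $\lambda/(\beta r_k)\le1/2$, inequality (7), $\sigma\le L\lambda$ and $1/\beta\ge1+\lambda$ therefore give
$$E_{k+1}\le E_k-\lambda K_k+2L\lambda^2\big(r_k^{-1}+r_k^{-2}\big).\tag{8}$$

**Initial phase.** Let $z_k=\beta^k(r_0+1)$ and $N=\lfloor1/(8\lambda)\rfloor$. For small $\lambda$,
$$\lambda N\ge\tfrac1{10},\qquad\beta^N\ge\tfrac78,\qquad\beta^{2N}\ge\tfrac34 .$$
Since $z_0\ge2$, we have $k_0\ge2N$. Unrolling (2) gives $z_k-1\le r_k\le z_k+1$. Together with $3/2\le z_{k_0}<3/(2\beta)$, this yields
$$r_k\ge z_k/3\ge\tfrac12\quad(k\le k_0),\qquad r_k\le4\quad(k\ge k_0-2N).\tag{9}$$
Hence $\sum_{k\le k_0}(r_k^{-1}+r_k^{-2})\le9\sum_{k\le k_0}z_k^{-1}\le6/\lambda$. By (8), $E_k\le\Delta_0+12L\lambda\le3L$ for $k\le k_0$.

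**Induction.** Let $k_0\le k<\tau$, and suppose (6) holds at all earlier indices from $k_0$ on. Then $K_{k-1}\le E_k\le3L$, so $q_k\le12L$ by (4) and (9).

Let $j\in[k_0,k]$ be the last index with $r_j\ge1/B$. It exists by (9). For $j<i<k$, (4) gives $K_i\ge Bq_i$. For small $\lambda$, (3) then gives
$$q_{i+1}\ge\beta(\beta+\lambda B)q_i\ge e^{\lambda B/2}q_i .$$
If $j<k$, it follows that
$$e^{\lambda B(k-j-1)/2}\le q_k/q_{j+1}\le12L/q_*\le e^B .$$
Thus $k-j\le2/\lambda+1$ in all cases, and (5) gives
$$r_kq_k\ge\beta^{6/\lambda+3}\,r_jq_j\ge e^{-7}q_*/B\ge90L\lambda .$$

By (4), $r_k^2\ge r_kq_k/K_{k-1}\ge30\lambda$, so (8) applies. Also by (4), $r_k^{-2}\le K_k/(r_kq_k)\le K_k/(90L\lambda)$. Since $r_k\le4$, the error term in (8) is at most $10L\lambda^2r_k^{-2}\le\lambda K_k/9$. This proves (6), and with it the bound on $E_k$ up to $\tau$. □

### B.2 Convergence

Unrolling (3) gives, for $k\ge N$,
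$$q_k\ge\tfrac34\lambda\sum_{k-N\le j<k}K_j .\tag{10}$$

*Proof of Theorem 5.3.* For small $c$ we have $q_*\le\epsilon/(1400R)$. In particular $12L\lambda\le\epsilon$ and $R\sigma\le\epsilon/2$. Suppose that $\Delta_k>\epsilon$ for all $k\le n$, where $n\ge k_0$.

For $k\le\min\{\tau,n\}$, Lemma 5.2 gives $\Delta_k\le2\Delta_0$. Assumptions 3.2 and 3.3 then give
$$-\langle g^k,x^\star\rangle\ge\frac{\Delta_k-R\sigma}{r_k}\ge\frac{\Delta_k}{2r_k}.\tag{11}$$
For $k_0-N\le k\le\min\{\tau,n\}$, keep the last $N$ terms of the momentum and use (9):
$$RK_k\ge-\langle m^k,x^\star\rangle\ge\lambda N\cdot\tfrac78\cdot\tfrac\epsilon8\ge\tfrac{\epsilon}{100}.$$
By (10), $q_k\ge\epsilon/(1400R)\ge q_*$ for $k_0\le k\le\min\{\tau,n\}$. Hence $\tau>n$.

For $k_0\le k\le n$, define
$$J_k=-\langle m^{k-1},x^\star\rangle/R,\qquad\Phi_k=\Delta_k+(1+\tfrac\lambda2)K_{k-1}-\tfrac14J_k .$$
Since $0\le J_k\le K_{k-1}$, we have $\Delta_k\le\Phi_k\le\Delta_k+2K_{k-1}$. By (9) and (11), $J_{k+1}\ge\beta J_k+\lambda\Delta_k/(8R)$. Combining this with (6),
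$$\Phi_{k+1}\le\Phi_k-\tfrac\lambda2K_{k-1}+\tfrac\lambda4J_k-\tfrac{\lambda}{32R}\Delta_k\le\big(1-\tfrac{\lambda}{32R}\big)\Phi_k .$$
As $\Phi_{k_0}\le2E_{k_0}\le6L$ and $\Phi_n>\epsilon$, we conclude that
$$n\le\lambda^{-1}\log(2r_0)+32R\lambda^{-1}\log(6L/\epsilon).$$
Substituting $\lambda$ proves the claim. □

*Proof of Theorem 5.4.* For $k_0\le k<\tau$ we have $K_k\ge q_*/4$. Summing (6) gives
$$\tau-k_0\le24L/(\lambda q_*)\le\lambda^{-2}=n .$$

Consider the window $\tau-N\le k<\tau$. By (3), $q_k\le\beta^{-2N}q_\tau\le2q_*$ there. Thus (6) and (9) give $1/(CB)\le r_k\le4$ throughout the window. By (10), the average of $K_k$ over the window is at most $Cq_*$.

Let $M=\lceil\lambda^{-1/2}\rceil\le N/2$. By averaging, some pair $i,i+M$ in the window has $K_i+K_{i+M}\le Cq_*$. Write
$$m^{i+M}-\beta^Mm^i=\sum_{i<j\le i+M}\frac{\lambda\beta^{i+M-j}}{r_j}\,(r_jg^j).$$
The coefficients are positive and sum to at least $\lambda M/5$. Each step in the window has length at most $5\lambda$, so $\|\bar x^j-\bar x^i\|\le CB\lambda M$. Each $r_jg^j$ is therefore within $\sigma+CLB\lambda M$ of $\nabla f(\bar x^i)$. Hence
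$$\|\nabla f(\bar x^i)\|_*\le\frac{Cq_*}{\lambda M}+CLB\lambda M\le CLB\sqrt\lambda .\qquad\square$$

## C LOWER BOUND

### C.1 Geometry

*Proof of Lemma 6.1.* By James's theorem, some unit vector $u$ admits no hyperplane as in its statement. Let $\mathcal B$ be the unit ball, and let $u^*$ be a unit covector with $\langle u^*,u\rangle=1$.

Fix $e$ with $|e|=1$. We claim that some unit covector $h_e$ annihilating $u$ has $e\cdot s<0$ on the whole face $\{s\in\mathcal B:\langle h_e,s\rangle=-1\}$.

Suppose not. For each unit $h$ annihilating $u$, apply this supposition to $h$ and $-h$. The face of $h$ then contains a point with $e\cdot s\ge0$ and a point with $e\cdot s\le0$. By convexity it meets $\mathcal H=\{v:e\cdot v=0\}$. Thus the images of $\mathcal B\cap\mathcal H$ and $\mathcal B$ in $\mathcal X/\mathbb Ru$ have the same support function, and so coincide.

The quotient map is therefore a bijection from $\mathcal H$ onto $\mathcal X/\mathbb Ru$ that preserves unit balls. Hence $\|v\|=\min_t\|v+tu\|$ for $v\in\mathcal H$, contradicting the choice of $u$.

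By compactness of $\mathcal B$, there is $\kappa_e\in(0,1]$ such that $e'\cdot s\le-\kappa_e$ whenever $|e'-e|\le\kappa_e$ and $s$ is $\kappa_e$-steepest for $h_e$. Cover $\{|e|=1\}$ by finitely many of these neighborhoods, and let $\kappa'$ be the smallest of their constants. Set $\kappa=\kappa'/5$ and $b=\kappa'/(2\Lambda)$.

Given $e'$ with $|e'|=1$ and $x$ with $\|x-u\|\le\kappa$, take a neighborhood containing $e'$, with center $e$. Let $h$ be the normalization of
$$h_e-\frac{\langle h_e,x\rangle}{\langle u^*,x\rangle}u^* .$$
Then $\langle h,x\rangle=0$ and $\|h-h_e\|_*\le4\kappa$. A $\kappa$-steepest step for $h$ is thus $\kappa'$-steepest for $h_e$, and $e'\cdot(s+bu)\le-\kappa'+b\Lambda\le-\kappa$. The general case follows by homogeneity in $e'$. □

We measure the distance from $u$ by $D(x)=\min_{t\ge0}\|u-tx\|$.

**Lemma C.1** (Escape). *For every $x\ne0$ there is a unit covector $h$ with $\langle h,x\rangle=0$ and the following property. If $s$ is $\frac12$-steepest for $h$ and $x'=x+\eta s$ with $\eta\ge0$, then $x'\neq0$ and*
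$$D(x')\ge\min\Big\{\tfrac14,\ D(x)+\frac{\eta}{3\|x'\|}\Big\}.$$

*Proof.* By Hahn–Banach, choose $h$ so that also $\langle h,u\rangle=\mathrm{dist}(u,\mathbb Rx)$. If $\eta>0$ then $\langle h,x'\rangle<0$, so $x'\ne0$.

Suppose that $D(x')=\|u-tx'\|<1/4$ with $t\ge0$. Then $t\|x'\|>3/4$, and applying $h$ gives
$$D(x')\ge\mathrm{dist}(u,\mathbb Rx)+t\eta/2 .$$
In particular $t\eta<1/2$, so $\|u-tx\|<3/4$. The convex function $t'\mapsto\|u-t'x\|$ equals $1$ at zero, so it is at least $1$ for $t'<0$. Hence $\mathrm{dist}(u,\mathbb Rx)=D(x)$, and the claim follows. □

### C.2 Proof of Theorem 6.2

**Removing weight decay.** Divide each layer at time $k$ by its factor $\prod_{j<k}(1-\lambda_j)$. This preserves function values, and it multiplies steps and gradients by known positive numbers. Absorbing these numbers into $\eta_k$ and $w_{kj}$, we may assume $\lambda_k=0$.

Take $u,b,\kappa$ from Lemma 6.1, and set
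$$a=\frac{\kappa}{100},\qquad\theta=\frac{a\kappa}{8\Lambda^2},\qquad S_k=\sum_{j<k}\eta_j,\qquad\rho_k=1-bS_k .$$
For a given layer, let $k_*$ be the first $k<n$ with $\eta_k>\theta\rho_k$, or $n$ if there is none. For $k<k_*$ we have $\rho_{k+1}\ge(1-\theta)\rho_k$. Hence $\rho_k>0$, and so $S_k<1/b$, for all $k\le k_*$.

Suppose $G\ge2$. Order the first two layers so that layer 1 has the smaller $k_*$, and use this value of $k_*$ below. Both layers travel less than $1/b$ up to time $k_*$. The remaining layers will not enter the objective.

If $k_*=n$, set $\delta=0$, use exact gradients, and go directly to the definition of the objective. Otherwise, we construct a trajectory for layer 1, starting at $u$. We omit its layer index during the construction.

**Controlling the steps.** Choose $\gamma_0,\dots,\gamma_{n-1}>0$ successively so that
$$\sum_{j<k}|w_{kj}|\gamma_j\le\tfrac\kappa2w_{kk}\gamma_k .$$
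Scale them by a common factor so that $(1+S_n)\gamma_k\le\sigma\pi/n$ for all $k$.

We supply $g^k=\gamma_kh^k$, where $h^k$ is a unit covector annihilating $x^k$. Then $m^k/(w_{kk}\gamma_k)$ is within $\kappa/2$ of $h^k$. So the step $s^k$ is $\kappa$-steepest for $h^k$.

**Shrinking.** Write $\rho=\rho_{k_*}$. Let $k_1$ be the last $k\le k_*$ with $S_{k_*}-S_k\ge6a\rho$, or $0$ if there is none.

Let $e_k=x^k-\rho_ku$. For $k<k_1$, take $h^k$ from Lemma 6.1 applied to $x^k/\rho_k$ and $e_k$. We show by induction that
$$|e_k|\le a\rho_k\qquad(k\le k_1),\tag{12}$$
which also justifies applying the lemma. We have $e_0=0$ and $e_{k+1}=e_k+\eta_k(s^k+bu)$, with $|s^k+bu|\le2\Lambda$.

- If $|e_k|\le a\rho_k/2$, then $|e_{k+1}|\le(a/2+2\Lambda\theta)\rho_k\le\frac58a\rho_k\le a\rho_{k+1}$.
- Otherwise $4\Lambda^2\eta_k\le\kappa|e_k|$, so
$$|e_{k+1}|^2\le|e_k|^2-2\kappa\eta_k|e_k|+4\Lambda^2\eta_k^2\le\big(|e_k|-\tfrac\kappa2\eta_k\big)^2 .$$
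Hence $|e_{k+1}|\le a\rho_k-ab\eta_k=a\rho_{k+1}$.

This proves (12). In particular, $D(x^k)\le a$ for $k\le k_1$.

**Jumping.** For $k\ge k_1$, take $h^k$ from Lemma C.1. The choice of $k_1$ gives $\rho_{k_1}\le1.1\rho$ and $S_{k_*}-S_{k_1}\le6a\rho+\theta\rho_{k_1}\le7a\rho$. For $k_1\le k\le k_*$, it follows that
$$\|x^k-\rho_{k_1}u\|\le8a\rho_{k_1},\qquad D(x^k)\le8a\le\tfrac1{25},\qquad\|x^k\|\le2\rho .$$
By Lemma C.1, each step from $k_1$ to $k_*$ increases $D$ by at least $\eta_k/(6\rho)$. If $k_1>0$, these increases total at least $a$. In either case, $\delta:=D(x^{k_*})$ is the largest value of $D$ so far.

At step $k_*$ we have $\eta_{k_*}>\theta\rho$, so $\eta_{k_*}/(3\|x^{k_*+1}\|)\ge\theta/9$. Applying Lemma C.1 at this and all later steps gives
$$D(x^k)\le\delta\quad(k\le k_*),\qquad D(x^k)\ge\delta+\theta/9\quad(k>k_*).\tag{13}$$

**The objective.** We place the wall of the basin in the gap (13). Define
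$$\mathcal A=\{y:\langle u^*,y\rangle=1\},\qquad\mathcal C_\delta=\{y\in\mathcal A:D(y)\le\delta\}.$$
The set $\mathcal C_\delta$ is a section of the cone over the ball of radius $\delta$ around $u$. It is compact and convex, and it contains $u$. Let $F_\delta$ be the squared $|\cdot|$-distance to $\mathcal C_\delta$ on $\mathcal A$. This function is convex, and its gradient is $2$-Lipschitz.

Put $\epsilon_0=(\theta/40)^2$. Fix a smooth nondecreasing $\chi$ with $\chi(t)=t$ for $t\le2\epsilon_0$ and $\chi(t)=3\epsilon_0$ for $t\ge4\epsilon_0$. Define the scale-invariant function
$$\phi_\delta(x)=\begin{cases}\chi\big(F_\delta(x/\langle u^*,x\rangle)\big),&\langle u^*,x\rangle>0,\\ 3\epsilon_0,&\text{otherwise.}\end{cases}$$
It has three properties.

1. *Smoothness.* It is constant outside the cone $\langle u^*,x\rangle\ge\|x\|/2$. Its gradient is therefore $L_0$-Lipschitz on $\{\|x\|\ge1/2\}$, with $L_0$ independent of $\delta\le1/25$.

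2. *Flatness along the trajectory.* If $y'\in\mathcal C_\delta$, then $\|u-ty'\|\le\delta$ for some $0\le t\le2$. Hence $D(y)\le\delta+2\sqrt{F_\delta(y)}$ on $\mathcal A$, and $D(y)\ge\delta+\theta/9$ implies $F_\delta(y)>4\epsilon_0$. By (13), $\phi_\delta(x^k)$ equals $0$ for $k\le k_*$ and $3\epsilon_0$ afterward. Its gradient vanishes at all these points.

3. *Star-convexity.* Suppose $\|x\|=1$ and $\phi_\delta(x)\le2\epsilon_0$. Put $r=\langle u^*,x\rangle\in(0,1]$ and $y=x/r$. By convexity and $F_\delta(u)=0$,
$$\langle\nabla\phi_\delta(x),x-u\rangle=r^{-1}\langle\nabla F_\delta(y),y-u\rangle\ge F_\delta(y)=\phi_\delta(x).$$

Now restore the layer indices and take
$$f(x)=\phi_\delta(x_1)+\phi_0(x_2),\qquad x_1^0=u,\qquad x_2^0=\Gamma y^0/\|y^0\|,$$
where $y^0\in\mathcal A$ satisfies $|y^0-u|^2=\epsilon_0$. By continuity and scale invariance, we can choose $\Gamma>1/b$ so that $\phi_0\ge\epsilon_0/2$ within distance $1/b$ of $x_2^0$.

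Here $f^\star=0$ and $\Delta_0=\epsilon_0$. Assumption 3.2 holds with every layer of $x^\star$ equal to $u$. For $k\le k_*$, layer 2 contributes at least $\epsilon_0/2$ to the error. For $k>k_*$, layer 1 contributes $3\epsilon_0$. Multiplying $f$ by $L/(2L_0)$ gives Assumption 3.1 and leaves these arguments unchanged.

**Unbiasedness.** Use exact gradients outside layer 1. In layer 1 the true gradient is zero along the constructed trajectory. There, return $\gamma_kh^k$ with probability $1-\pi/n$, and $-(n/\pi-1)\gamma_kh^k$ otherwise. After the first draw of the second kind, return exact gradients.

This oracle is conditionally unbiased and satisfies Assumption 3.3. It produces the constructed trajectory with probability at least $1-\pi$.

**One layer.** If $k_*<n$, use $\phi_\delta$ from $u$ with the same oracle, so that $\Delta_n=3\epsilon_0$. If $k_*=n$, use $\phi_0$ from $x_2^0$, so that $\Delta_n\ge\epsilon_0/2$. Rescale the objective as before. □

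### C.3 Proof of Corollary 6.3

Consider $\ell_\infty^d$ with the standard inner product, $u=(1,\dots,1)$, $\langle u^*,v\rangle=v_1$ and $\mathrm{sign}(0)=0$.

**Faster shrinking.** We verify Lemma 6.1 with $b=8/9$. Given $e$, choose a sign vector $s$ minimizing $e\cdot s$. If $s$ is constant, flip it at an entry where $|e_j|$ is smallest. Then $s$ is nonconstant, and
$$e\cdot(s+bu)\le-(1-\tfrac2d-b)\|e\|_1\le-\tfrac1{90}\|e\|_1 .$$

For $\|x-u\|_\infty\le1/2$, let $h_j$ be proportional to $-s_j/(n_jx_j)$, where $n_j$ counts the entries of $s$ equal to $s_j$. Then $\langle h,x\rangle=0$. After normalization, $|h_j|\ge1/(6d)$ for all $j$. Every $\kappa$-steepest step is thus within $6d\kappa$ of $s$, and $\kappa=1/(1000d)$ suffices.

**The second layer.** Both layers now travel less than $9/8$ up to time $k_*$. Start layer 2 at $u$, and replace $F_0$ by $\epsilon_0F/4$, where
$$F(y)=(y_2+1)^2+\sum_{j\ge3}\max\{|y_j|-2,0\}^2\qquad(y_1=1).$$
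This function is convex, has a Lipschitz gradient and bounded sublevel sets, and vanishes at the unit vector $(1,-1,1,\dots,1)$. Also $F(u)=4$. Smoothness, $\Delta_0=\epsilon_0$ and star-convexity with $R=1$ follow as before.

Let $v$ denote this layer. While its total scheduled length is at most $1/2$, we have $v_1\ge1/2$. Inductively, $v_3=1$ then has zero gradient and zero momentum. Consequently, up to time $k_*$,
$$v_3\ge\tfrac38,\qquad v_2\ge-\tfrac18 .$$
There are three cases.

- If $v_1\le0$, the layer is on the plateau.
- If $0<v_1\le1/6$, then $y_3\ge9/4$, so $F\ge1/16$.
- If $v_1>1/6$, then $y_2\ge-3/4$, so again $F\ge1/16$.

Layer 2 therefore contributes at least $\epsilon_0/64$ up to time $k_*$. The rest of the proof is unchanged.

**Matrices.** Run the construction on diagonal matrices, with diagonal covectors $h^k$. Add to $F$ the squared Frobenius norm of the off-diagonal part. All gradients and iterates remain diagonal, where the matrix sign equals the entrywise sign. □
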